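# A NOTE ON EFFICIENT ACTIVE LEARNING FOR NOISY SMOOTH PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show that smooth problems whose boundary is linear in $m$ parameters can be actively learned under adversarial label noise in polynomial time, with an almost optimal number of labels and with error $e^{O(\sqrt{\log m})}$ times the noise rate. No polynomial statistical query algorithm attains a factor $e^{o(\sqrt{\log m})}$. Given a warm start, the algorithm extends to nonlinear boundaries.

We study how much adversarial noise an efficient active learner can tolerate on a smooth problem. Friedman [Fri09] proved that such problems have a bounded disagreement coefficient, and Mahalanabis [Mah11] showed that its limiting value is $O(m)$. With a coefficient of this size, the algorithm of [DHM07] reaches error $O(\nu)+\epsilon$ at noise rate $\nu$ from about $m^2\,\mathrm{polylog}(1/\epsilon)$ labels, but it needs an oracle that minimizes the empirical error. We remove the oracle and replace $m^2$ by $m^{1+o(1)}$. The price is a factor $e^{O(\sqrt{\log m})}$ in the error, and we show that statistical query algorithms have to pay it.

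Let $m\ge2$, $\kappa\ge1$ and $I=[-\frac12,\frac12]$. A *$\kappa$-smooth problem* is a distribution of $(v,t,y)\in\mathbb R^m\times I\times\{\pm1\}$ such that, given $v$, the density of $t$ on $I$ lies between $1/\kappa$ and $\kappa$. The law of $v$ and the labels $y$ are arbitrary, and the distribution is unknown. The hypotheses are
$$h_w(v,t)=\mathrm{sign}(v\cdot w-t),\qquad \mathrm{err}(w)=\Pr[h_w(v,t)\ne y].$$
We call $w^*$ *admissible* if $v\cdot w^*\in I$ almost surely.

**Theorem 1.** *Given $\kappa$, $0<\gamma\le1$ and $0<\epsilon,\delta<\frac14$, there is an active learner which uses $\mathrm{poly}(m,\kappa,1/\gamma,1/\epsilon,1/\delta)$ unlabelled examples and arithmetic operations, requests*
$$O\Big(\kappa^6\gamma^{-1}m^{1+2\gamma}\,\log\frac1\epsilon\,\log\frac{\log(1/\epsilon)}\delta\Big)$$
*labels, and has the following property. For every $\kappa$-smooth problem and every admissible $w^*$, with $\nu=\mathrm{err}(w^*)$, its output $w$ satisfies*
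$$\max\big\{\mathrm{err}(w),\ \mathrm E\min(1,|v\cdot(w-w^*)|)\big\}\le(2\kappa)^{O(1/\gamma)}m^\gamma(\nu+\epsilon)\tag{1}$$
*with probability at least $1-\delta$. For constant $\kappa$ and $\gamma=1/\sqrt{\log_2m}$, the factor in (1) is $e^{O(\sqrt{\log m})}$ and the number of labels grows with $m$ as $m^{1+o(1)}$.*

A statistical query [Kea98] of tolerance $\zeta$ is a function $\phi(v,t,y)\in[-1,1]$. Any number within $\zeta$ of $\mathrm E\phi$ is a valid answer.

**Theorem 2.** *For every $C\ge1$ there is $c>0$ such that the following holds for all large $m$. Consider a randomized algorithm which makes at most $m^C$ statistical queries of tolerance $m^{-C}$ and outputs an arbitrary classifier. There are a $1$-smooth problem, an admissible $w^*$ and valid answers for which, with probability at least $1-2/m$, the output has error at least*
$$e^{c\sqrt{\log m}}\big(\mathrm{err}(w^*)+1/m\big).$$

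The vectors $v$ play the role of the set $V$ in Proposition 1 of [Mah11], that is, of the vectors $a_x$ of [Fri09]. The coordinate $t$ runs across the boundary, and $v\cdot w$ is the displacement of the boundary. Our model is thus the first-order form of a smooth problem. Corollary 4 restores the nonlinear terms.

Efficient learners with error $O(\nu)+\epsilon$ are known for halfspaces under isotropic log-concave distributions [ABL17], and under bounds on all two-dimensional marginals [DKTZ20]. A soft margin condition gives error about $\sqrt\nu$ [FCG21]. The case $\kappa=1$ is the dithered one-bit model of [DM21], where the $L_1$ and $L_2$ norms of linear forms in $v$ are assumed comparable. For general $V$, comparison with a Euclidean norm through the John ellipsoid loses $\sqrt m$. Theorem 1 avoids this loss, and Theorem 2 shows that the constant factor of [ABL17] does not extend to smooth problems in the statistical query model. The lower bounds of [Dan16] and [DK26] concern, respectively, arbitrary distributions and additive error in a different smoothed model.

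For Theorem 1 we use the Lewis change of density [Lew78], computed as in [CP15], and an online bound. The algorithm in that bound is a $p$-norm method in the style of [GLS01]. The use of the projection kernel follows the non-sequential estimates of [Tal90] and [CP15].

**Proposition 3.** *Let $\mu$ be a positive measure on $\{1,\dots,n\}$ of mass at most $4$, and take all norms and inner products with respect to $\mu$. Let $F$ be a linear space of functions with $\|f\|_\infty^2\le M\|f\|_2^2$, where $M\ge1$. Let $1<p\le2$, $q=p/(p-1)$, $N\ge qM$, $\lambda=1/(3\kappa\sqrt{qMN})$ and $K=\{f\in F:\|f\|_p\le1\}$. In round $j$ let $f_j$ maximize*
$$\lambda\sum_{l<j}z_lf(i_l)-\tfrac1p\|f\|_p^p$$
*over $K$. Then draw $(i_j,z_j)$ in any way such that $|z_j|\le1$ and $\Pr[i_j=i\mid\text{past}]\le\kappa^2\mu_i$. For every $f^*\in K$,*
$$\mathrm E\sum_{j=1}^Nz_j\,(f^*-f_j)(i_j)\le6\kappa\sqrt{qMN}.\tag{2}$$

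**Proof :**
(Proposition 3) Let $k(i,\cdot)\in F$ represent evaluation at $i$. The kernel $k$ is symmetric, $\|k(i,\cdot)\|_2^2\le M$ and $|k|\le M$. Hence $g_j=z_jk(i_j,\cdot)$ satisfies, at every point,
$$|g_j|\le M,\qquad \mathrm E[g_j^2\mid\text{past}]\le\kappa^2M.$$

Put $\Phi(\theta)=\max_{f\in K}\{\langle\theta,f\rangle-\frac1p\|f\|_p^p\}$. Let $f$ be the maximizer and $\phi=|f|^{p-1}\mathrm{sign}f$. By first-order optimality, $f$ also maximizes $\langle\theta-\phi,\cdot\rangle$ over $K$. Young's inequality then gives
$$\Phi(\theta+\lambda g)\le\langle\theta-\phi,f\rangle+\tfrac1q\|\phi+\lambda g\|_q^q,$$
with equality at $g=0$.

If $(q+1)|b|\le1$, then $(|a|+|b|)^{q-2}\le e|a|^{q-2}+1$, as one sees by comparing $|b|$ with $|a|/q$. Since $(q+1)\lambda M\le1$, Taylor's theorem yields
$$\Phi(\theta+\lambda g_j)-\Phi(\theta)\le\lambda\langle g_j,f\rangle+\frac{q\lambda^2}2\sum_i\mu_i\,g_j(i)^2\big(e|\phi(i)|^{q-2}+1\big).$$
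We have $\sum_i\mu_i|\phi(i)|^{q-2}\le4+\|f\|_p^p\le5$, so the last term has conditional expectation at most $9q\lambda^2\kappa^2M$. Sum over $j$ with $\theta=\lambda\sum_{l<j}g_l$, and use $\Phi(0)=0$ and $\Phi(\theta)\ge\langle\theta,f^*\rangle-1$. The left side of (2) is at most $1/\lambda+9q\lambda\kappa^2MN$, which equals the right side. ∎

**Proof :**
(Theorem 1) Put $p=1+\gamma$, $q=p/\gamma$ and $M=2m$. Draw a pool of $n$ examples, where $n$ is a large enough polynomial, and look at first only at $v_1,\dots,v_n$. Let $\nu_i=\Pr[y\ne h_{w^*}\mid v=v_i]$. The sets $\{v:|v\cdot u|>a\}$ have VC dimension $O(m)$. So, except with probability $\delta/4$,
$$\frac1n\sum_i\nu_i\le\nu+\epsilon,\qquad \mathrm E\min(1,|v\cdot u|)\le\frac1n\sum_i|v_i\cdot u|+\epsilon\quad\text{for all }u.\tag{3}$$
We condition on such $v_1,\dots,v_n$.

*The weights.* For $\tau\in[1,\infty)^n$ let
$$A=\frac1n\sum_i\frac{v_iv_i^\top}{\tau_i},\qquad a_i=\frac{v_i^\top A^+v_i}m,\qquad\tau_i'=\max(1,\sqrt{a_i}),$$
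where $A^+$ is the pseudoinverse. The map $\tau\mapsto\tau'$ contracts the distance $\max_i|\log(\tau_i/\tilde\tau_i)|$ by a factor $2$, and it moves the all-ones vector by at most $\frac12\log n$. After $O(\log\log n)$ iterations, $\tau$ and $\tau'$ therefore agree within a factor $\sqrt2$. Then $a_i\le2\tau_i^2$ and $\tau_i\le2+2a_i/\tau_i$. As $\frac1n\sum_i a_i/\tau_i\le1$, the measure $\mu_i=\tau_i/n$ has mass between $1$ and $4$.

Let $F$ consist of the functions $f_w(i)=v_i\cdot w/\tau_i$. Since $\|f_w\|_2^2=w^\top Aw$, we have $\|f\|_\infty^2\le M\|f\|_2^2$ on $F$. Together with $\|f\|_2^2\le\|f\|_\infty^{2-p}\|f\|_p^p$, this gives $\|f\|_\infty\le M\|f\|_p$. The function $f^*=f_{w^*}$ has $\|f^*\|_p\le2$.

*The queries.* Let $\rho_i$ be the density of $t$ given $v_i$, extended by $1$ outside $I$. Give each $t\notin I$ the label $-\mathrm{sign}\,t$, which is free and agrees with $h_{w^*}$. For a radius $r\ge\epsilon$ put
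$$R=2Mr,\qquad\psi(s)=\gamma\max(|s|,\epsilon)^{\gamma-1}\mathbf 1[|s|\le R],\qquad\Psi(a)=\int_0^a\psi(s)\,ds.$$
Then $\Psi(a)\le\min(a,R)^\gamma$, and $\Psi(a)\ge a^\gamma-\epsilon^\gamma$ for $a\le R$.

Given the current $f=f_w$, write $t=v_i\cdot w+\tau_is$ and draw $(i,s)$ with density $\mu_i\psi(s)\rho_i(t)/Z$. Obtain its label $y$ and put $z=(y-h_w(v_i,t))/2$. The normalizing constant satisfies
$$2\Psi(R)/\kappa\le Z\le8\kappa\Psi(R),\tag{4}$$
so the index $i$ is drawn with probability at most $\kappa^2\mu_i$.

The draw is made by rejection. Let $Y=\psi(0)+8\Psi(R)$ and repeat the following trial.

- With probability $\psi(0)/Y$, pick a uniform $i$, read $t=t_i$ from the pool, and accept with probability $\psi(s)/\psi(0)$.
- With probability $2\mu_i\Psi(R)/Y$ for each $i$, pick that $i$, draw $s$ with density proportional to $\psi$, and accept if $t\notin I$.
- With the remaining probability, reject.

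We analyse the process in which every trial of the first kind receives a fresh $(t,y)$ from the conditional law given $v_i$. An accepted trial then has the required law, and a trial is accepted with probability $Z/Y\ge\epsilon/(5\kappa)$. Except with probability $\delta/4$, the total number of trials is at most a polynomial $T$ that does not depend on $n$. If $n\ge4T^2/\delta$, then except with a further probability $\delta/4$ no pool example is read twice, and the real process coincides with this one.

*The drift.* Let $u=f-f^*$ and suppose $\|u\|_p\le2r$, so that $\|u\|_\infty\le R$. Write
$$z=\tfrac12(h_{w^*}-h_w)+\tfrac12(y-h_{w^*}).$$
The first term equals $-\mathrm{sign}\,u(i)$ for $s$ between $0$ and $-u(i)$, and vanishes elsewhere. For the second term, the function $s\mapsto\rho_i(t)\Pr[y\ne h_{w^*}\mid v_i,t]$ is at most $\kappa$ and has integral $\nu_i/\tau_i$. Since $\psi$ is nonincreasing in $|s|$, its integral against $\psi$ is at most $2\kappa\Psi(\nu_i/\tau_i)$. By Hölder's inequality,
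$$Z\,\mathrm E[-z\,u(i)]\ge\kappa^{-1}\|u\|_p^p-2r\|\xi\|_q,\qquad\xi(i)=\epsilon^\gamma+2\kappa\min(R,\nu_i/\tau_i)^\gamma.$$
Since $q\gamma=p$, (3) gives $\|\xi\|_q\le2\epsilon^\gamma+2\kappa\big(R^\gamma(\nu+\epsilon)\big)^{1/q}$.

Let $C_1$ be a large absolute constant, and suppose that
$$r\ge r^*:=(C_1\kappa^4)^qM^\gamma(\nu+\epsilon).$$
Then $\|\xi\|_q\le6r^\gamma/(C_1\kappa^3)$, and (4) gives
$$8\kappa^2\Psi(R)\,\mathrm E[z\,(f^*-f)(i)]\ge\|f-f^*\|_p^p-48r^p/C_1.\tag{5}$$

*The phases.* Suppose $r\ge r^*$ and $\|f_0-f^*\|_p\le r$. Run Proposition 3 on the ball $f_0+rK$ with these queries, and let $\bar f$ be the average iterate. By (2), (5) and convexity,
$$\mathrm E\|\bar f-f^*\|_p^p\le r^p\Big(96\kappa^3M^\gamma\sqrt{qM/N}+48/C_1\Big)\le r^p/144$$
for a suitable $N=O(\kappa^6qM^{1+2\gamma})$. Thus $\|\bar f-f^*\|_p\le r/6$ with probability at least $3/4$.

Repeat the run $O(\log(\log(1/\epsilon)/\delta))$ times. Select an output within $r/3$ of more than half of the outputs, or the first output if there is none. Whenever most runs succeed, the selected output is within $r/2$ of $f^*$. It becomes the next $f_0$.

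Start from $f_0=0$ and use the radii $r=2,1,\frac12,\dots$ as long as $r\ge\epsilon$. Except with probability $\delta/4$, all phases with $r\ge r^*$ succeed. The later phases move $f_0$ by at most $2r^*$ in total, so the learner need not know $\nu$. The output satisfies
$$\frac1n\sum_i|v_i\cdot(w-w^*)|=\|f_w-f^*\|_1\le4\|f_w-f^*\|_p\le12r^*.$$
Now (1) follows from (3) and $\mathrm{err}(w)\le\nu+\kappa\,\mathrm E\min(1,|v\cdot(w-w^*)|)$.

Finally, each $f_j$ in Proposition 3 solves a convex program in at most $m$ variables, whose objective is $(\gamma/M)$-strongly concave on $K$ in $\|\cdot\|_2$. A feasible point within $1/N$ of $f_j$ in $\|\cdot\|_\infty$ can therefore be found in polynomial time. Using it instead adds at most $1$ to (2). ∎

Because the noise may be adversarial, the error made in linearizing a boundary can be counted as noise.

**Corollary 4.** *Fix $\kappa$. There is $\alpha=e^{O(\sqrt{\log m})}\ge1$ with the following property. Consider hypotheses $\mathrm{sign}(g(w,x)-t)$, where the density of $t$ given $x$ lies between $1/\kappa$ and $\kappa$ on $I$. Let $w^*$ have error $\nu$, and let $B\ge1$. Suppose that on the ball $\|w-w^*\|\le1/(4\alpha B^2)$ we have*
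$$|g|\le\tfrac14,\qquad\|\nabla_wg\|,\ \|\nabla_w^2g\|\le B,\qquad\mathrm E|\nabla_wg\cdot u|\ge\|u\|/B\quad\text{for all }u.$$
*If $\nu+\epsilon\le1/(8\alpha^2B^3)$, then from any starting point in this ball, $O(\log\log(1/\epsilon))$ calls to the learner of Theorem 1, each failing with probability at most $\delta$, give a hypothesis of error $O(\alpha(\nu+\epsilon))$.*

**Proof :**
(Corollary 4) Let $w_0$ be the current point and $r=\|w_0-w^*\|$. Keep the examples with $t'=2(t-g(w_0,x))\in I$, and put $v=2\nabla_wg(w_0,x)$. This is a $\kappa^2$-smooth problem, and the law of $x$ changes by a factor of at most $\kappa^2$. The vector $w^*-w_0$ is admissible and has error at most $2\kappa(\nu+\kappa Br^2)$. For a suitable $\alpha$, adding the output of Theorem 1 to $w_0$ thus gives a point $w_1$ with
$$\mathrm E\min(1,|v\cdot(w_1-w^*)|)\le\alpha(\nu+\epsilon+Br^2).\tag{6}$$
The left side is at least $\min(\|w_1-w^*\|,1/(2B))/B$, and the right side is less than $1/(2B^2)$. So $a=\alpha B^2r\le\frac14$ is replaced by at most $a^2+\eta$, where $\eta=\alpha^2B^3(\nu+\epsilon)\le\frac18$.

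After $O(\log\log(1/\epsilon))$ calls we have $a\le2\eta$, and this persists. From then on $Br^2\le\nu+\epsilon$. After one more call, (6) and Taylor's theorem give the claim. ∎

We turn to Theorem 2. The plan is to encode a number $s$ so that a linear function of the features recovers it, while statistical queries see only its mean. We then choose labels which leave that mean equal to zero.

For even $n$, let $\beta_n$ be the law of half the sum of $n$ independent uniform signs. We use two elementary facts. First, the Lagrange polynomials for the nodes $-d,\dots,d$ are
$$L_i(y)=(-1)^ib_i\frac y{y-i}\prod_{l=1}^d\Big(1-\frac{y^2}{l^2}\Big),\qquad b_i=\frac{(d!)^2}{(d+i)!\,(d-i)!}\le e^{-i^2/(2d)}.\tag{7}$$
Second, if $H$ is a positive integer and $n=32H^2d$, then
$$\beta_n(z)\ge\frac{b_i}{2\sqrt n}\qquad\text{for integers }|i|\le d,\ |z|\le(|i|+1)H.\tag{8}$$
Indeed $\beta_n(0)\ge(2n)^{-1/2}$, and for $|z|\le n/8$ we have $\beta_n(z)/\beta_n(0)=\prod_{l=1}^{|z|}\big(1-\frac{2l-1}{n/2+l}\big)\ge e^{-4z^2/n}$.

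The main step is that a polynomial of degree $\ell$ can be made exponentially smaller in $L_1$ without changing any moment of degree at most $C\ell$.

**Proposition 5.** *For every $C$ there are an even $n$ and $c_0>0$ such that, for all large $\ell$, some distribution $\pi$ on $\{-n/2,\dots,n/2\}^\ell$ has the same moments as $\beta_n^{\otimes\ell}$ up to total degree $C\ell$, while $W=z_1\cdots z_\ell$ satisfies*
$$\mathrm E_\pi|W|\le e^{-c_0\ell}\,\mathrm E_{\beta_n^{\otimes\ell}}|W|.$$

**Proof :**
(Proposition 5) We use the corner of $|z|$ at $J$ scales, where $J$ will depend on $C$. For $1\le j\le J$ let $d_j=4^j$ and $H_j=128\cdot2^{J-j}$. The number $n=32H_j^2d_j$ does not depend on $j$.

*One coordinate.* Fix $j$ and write $d=d_j$, $H=H_j$. By (7),
$$e_i:=\frac{L_i(\frac12)+L_i(-\frac12)}2=\frac{(-1)^ib_i\,\Pi}{1-4i^2},\qquad\Pi=\prod_{l=1}^d\Big(1-\frac1{4l^2}\Big)\le\frac{45}{64}.$$
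Let $U$ be uniform on the integers $u$ with $H/128<|u|\le H/64$. Define the signed measure
$$\sigma_j=\frac{2^{-11}H}{\sqrt n}\Big(\tfrac12\delta_{H/2}+\tfrac12\delta_{-H/2}-\sum_{|i|\le d}e_i\delta_{iH}\Big)*U.$$
It annihilates polynomials of degree at most $d_j$. By (8),
$$|\sigma_j(z)|\le\tfrac1{16}\,\beta_n(z)\min(1,H_j^2/z^2)\,\mathbf 1[|z|>H_j/128].$$
Summing over the dyadic values $H_j$ gives $\sum_j|\sigma_j|\le\beta_n$.

The sum $\sum_{i\ge1}ie_i$ alternates with decreasing terms, so $\sum_i|i|e_i\le2\Pi/3\le15/32$. Convolution with $U$ changes the mean of $|z|$ only for the atom at zero, and there by at most $H/64$. Hence
$$\int|z|\,d\sigma_j\ge\frac{2^{-11}H^2}{64\sqrt n},\qquad\int|z|\,d|\sigma_j|=O\Big(\frac{jH^2}{\sqrt n}\Big).$$
Put
$$\omega_j=\frac{\int|z|\,d|\sigma_j|}{\int|z|\,d\beta_n},\qquad\theta_j=\frac{\int|z|\,d\sigma_j}{\int|z|\,d|\sigma_j|}.$$
As $\int|z|\,d\beta_n\le\sqrt n/2$, we get $\omega_j\theta_j=\Omega(1/d_j)$ and $\theta_j=\Omega(1/j)$, with absolute constants. The harmonic series diverges, so we can fix $J$ with
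$$\sum_{j=1}^Jd_j\,\omega_j\theta_j^2\ge64C.\tag{9}$$

*A bounded function of high degree.* For $0<\theta\le1$ let $T=\{\xi\in\{\pm1\}^r:\sum_b\xi_b\ge\theta r/2\}$, a set of probability at most $e^{-\theta^2r/8}$. A polynomial $Q$ of degree at most $D$ on the cube satisfies $\|Q\|_2\le e^D\|Q\|_1$ (Theorem 9.22 of [OD14]). For $D\le\theta^2r/32$ and large $r$, the Cauchy–Schwarz inequality gives $\|Q\mathbf 1_T\|_1\le\frac12\|Q\|_1$. Thus $|\mathrm E\,Q\mathbf 1_T|\le\|Q\mathbf 1_{T^c}\|_1$. By the Hahn–Banach theorem, there is a function $f_{r,\theta}:\{\pm1\}^r\to[-1,1]$ which equals $1$ on $T$ and is orthogonal to all polynomials of degree at most $\theta^2r/32$.

*The distribution.* Write $\beta_n=\sigma_0+\sum_j(\sigma_j^++\sigma_j^-)$, where $\sigma_j^\pm$ are the positive and negative parts of $\sigma_j$, and $\sigma_0\ge0$. Generate each $z_b$ independently from this mixture, recording its scale $j_b\in\{0,\dots,J\}$ and, if $j_b\ge1$, the sign $\xi_b$ of the part used. Given the scales, the signs are independent and uniform.

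Let $r_j$ be the number of coordinates of scale $j$. If $r_j\ge\omega_j\ell/2$ for all $j\ge1$, put
$$G=\prod_{j=1}^Jf_{r_j,\theta_j}\big((\xi_b)_{j_b=j}\big).$$
Otherwise put $G=0$. Let $\pi$ be the law of $z$ after reweighting by $1-G\ge0$.

Take a monomial $\prod_bz_b^{a_b}$ of degree at most $C\ell$, and fix scales with all $r_j\ge\omega_j\ell/2$. Given the signs, its expectation is a product over $b$, and the factor for $b$ depends on $\xi_b$ only if $a_b>d_{j_b}$. By (9), some scale $j$ has at most $\theta_j^2r_j/32$ such coordinates. The monomial is therefore orthogonal to $G$. So $\pi$ is a probability measure with the required moments.

Finally, reweight the original process by $|W|/\mathrm E|W|$ instead. The coordinates remain independent. Now $j_b=j$ has probability $\omega_j$, and given this event $\xi_b$ has mean $\theta_j$. By Hoeffding's inequality, $G=1$ except with probability $e^{-\Omega(\ell)}$. Hence $\mathrm E[(1-G)|W|]\le2e^{-\Omega(\ell)}\mathrm E|W|$. ∎

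**Proposition 6.** *For every integer $C\ge1$ there is $0<c\le1$ such that the following holds for all large $\Delta$. There is a polynomial $P$ of degree $\Delta$ on a Boolean cube, with at most $e^{\Delta/c}$ monomials and with $|P|\le e^{\Delta/c}$. There are also distributions $D_s$ on the cube, for integers $|s|\le e^{c\Delta}$, and numbers $\lambda_S$, such that*
$$\mathrm E_{D_s}|P(x)-s|\le e^{-c\Delta},\qquad\mathrm E_{D_s}\prod_{i\in S}x_i=s\lambda_S\quad\text{for }1\le|S|\le C\Delta.\tag{10}$$

**Proof :**
(Proposition 6) Let $\ell=\Delta-1$ and $k=C\Delta$. Take $n,c_0,\pi$ from Proposition 5 applied with $2C$. Each variable $z$ below is half the sum of its own block of signs, and the signs are drawn uniformly given these sums. The conditional mean of a monomial in the signs is a polynomial of no larger degree in the sums. It therefore suffices to control moments of the $z$'s.

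*A variable with affine moments.* Put $K=\lceil e^{c_0\ell/8}\rceil$, $H=K^3$ and $n_0=32H^2k$, and use (7) with $d=k$. On the complex disc $|y|\le\frac12$ we have $|L_i(y)|\le2b_i$. By Cauchy's estimates, the remainder $R_i(y)=L_i(y)-L_i(0)-yL_i'(0)$ satisfies $|R_i(y)|\le16b_i|y|^2$ for $|y|\le\frac14$.

For integers $|s|\le K$, let $B_s$ be the probability measure proportional to the nonnegative measure
$$\delta_s+\sum_{|i|\le k}\big(16K^{-4}b_i-R_i(s/H)\big)\delta_{iH}.$$
A polynomial $Q$ of degree at most $k$ has integral $Q(0)+sQ'(0)+16K^{-4}\sum_ib_iQ(iH)$ against this measure. So the normalizing constant does not depend on $s$, and the first $k$ moments of $B_s$ are affine in $s$. Also
$$\mathrm E_{B_s}|z-s|=O(k^2/K),$$
and (8) gives $\eta B_0\le\beta_{n_0}$ for $\eta=1/(4\sqrt{n_0})$.

*One copy.* The variable $|W|$ takes at most $(\ell+1)^n$ values. So under $\beta_n^{\otimes\ell}$ some value $W_0\ge1$, of probability $\eta'\ge2^{-n\ell}$, satisfies $\mathrm E|W|\le(\ell+1)^n\eta'W_0$. Draw $(z_0,z_1,\dots,z_\ell)$ from the mixture
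$$\eta B_0\otimes\beta_n^{\otimes\ell}+(\beta_{n_0}-\eta B_0)\otimes\pi.$$
Up to degree $k$ it has the moments of $\beta_{n_0}\otimes\beta_n^{\otimes\ell}$. Call the draw *marked* if it comes from the first component and $|W|=W_0$, an event of probability $\eta\eta'$. By Proposition 5,
$$\mathrm E\frac{|z_0W|}{W_0}\le(\ell+1)^n\eta'\Big(\eta\,O(k^2/K)+\sqrt{n_0}\,e^{-c_0\ell}\Big)\le\frac{\eta\eta'\,\ell^{O(1)}}K.\tag{11}$$

*Many copies.* Take $N=\lceil2\ln K/(\eta\eta')\rceil$ independent copies, and let $P$ be the sum of $z_0W/W_0$ over them. To obtain $D_s$, redraw $z_0$ in the first marked copy, if there is one, from $B_{s\,\mathrm{sign}W}$.

The moments of $D_s$ up to degree $k$ are affine in $s$. At $s=0$ the redrawing does not change the law, so these moments are those of uniform signs. This is the second part of (10).

The redrawn copy contributes $s$ to $P$, up to a mean error $O(k^2/K)$. By (11), the other copies contribute at most $\ell^{O(1)}/K$ in mean absolute value. No copy is marked with probability at most $K^{-2}$. Hence $\mathrm E_{D_s}|P-s|\le\ell^{O(1)}/K$. Finally, $P$ has $Nn_0n^\ell=e^{O(\ell)}$ monomials, each with coefficient at most $1$. All the claims follow for small enough $c$. ∎

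We pass from vanishing low-degree moments to statistical queries by a form of Sherstov's pattern matrix method [She11]. The connection between such moment conditions and agnostic learning is developed in [DFT+15].

**Proof :**
(Theorem 2) We may assume that $C$ is an integer. Apply Proposition 6 with $C'=12C+4$, and let $c$ be its constant. Fix an integer $b$ with $4^b\ge e^{1/c}$. Let $\Delta$ be the largest integer with $16^{b\Delta}\le m$, so that $16^{b\Delta}\ge\sqrt m$. Put
$$L=\lfloor\sqrt{c\Delta}\rfloor=\Theta(\sqrt{\log m}),\qquad Q=2^L,\qquad R=e^{\Delta/c}.$$
Then $Q^L\le e^{c\Delta}\le R$ and $R^2\le m$. We take $t$ uniform on $[-R,R]$. Dividing $t$ and $w^*$ by $2R$ at the end gives a $1$-smooth problem.

*The labels.* Let $M_j=2^{-j-2}$ for $0\le j<L$, and $M_L=2^{-L-1}$. Then $\sum_jM_j=\frac12$, and $M_i=\sum_{j>i}M_j$ for $i<L$. Independently of $t$, let $s$ take each of the values $\pm Q^j$ with probability $M_jQ^{-j}$, and the value $0$ otherwise.

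For $0<t<Q^{L-1}$, let $i\ge0$ be least with $t<Q^i$, and put
$$y(s,t)=+1\iff s=Q^i\ \text{ or }\ s<-Q^i.$$
For $t\ge Q^{L-1}$ put $y=-1$, and for $t<0$ put $y(s,t)=-y(-s,-t)$. Since $\mathrm Es=0$ and $M_i=\sum_{j>i}M_j$, we have
$$\mathrm E[s\mid t,y]=0.\tag{12}$$

In the range of $t$ with index $i$, which has length at most $Q^i$, the label differs from $\mathrm{sign}(s-t)$ only if $|s|>Q^i$. That event has probability at most $2M_iQ^{-i-1}$. Adding the range $t\ge Q^{L-1}$ and using symmetry,
$$\Pr[y\ne\mathrm{sign}(s-t)]\le\frac1R\Big(\frac1Q+M_L\Big)=\frac{3\cdot2^{-L}}{2R}.\tag{13}$$

*The features.* Let $g:\{\pm1\}^{3b}\to\{\pm1\}$ be the product of $b$ majorities of disjoint triples. It has mean zero and $4^b$ monomials, each with coefficient $\pm2^{-b}$. Given $s$, draw $x\sim D_s$, and then draw the blocks $u_i$ independently and uniformly from $g^{-1}(x_i)$. As a polynomial in $u$, $P(x)$ has at most $e^{\Delta/c}4^{b\Delta}\le m$ monomials.

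For a secret sign vector $a$, let $v$ list these monomials evaluated at the coordinatewise product $au$, padded with zeros. Then $v$ is independent of $t$. There is a vector $w^*$, depending on $a$, with $v\cdot w^*=P(x)$, and it is admissible because $|P|\le R$. By (10) and (13),
$$\mathrm{err}(w^*)+\frac1m\le\frac{3\cdot2^{-L}+e^{-c\Delta}}{2R}+\frac1{R^2}\le\frac{3\cdot2^{-L}}R.\tag{14}$$

*The queries.* Let $\chi=\prod_{i\in S}\chi_i(u_i)$ be a nonconstant monomial, where each $\chi_i$ is nonconstant. Then $\mathrm E[\chi\mid x]=\prod_{i\in S}\hat g(\chi_i)x_i$. If $|S|\le C'\Delta$, then $\mathrm E[\chi\mid t,y]=0$ by (10) and (12). In every case, therefore,
$$|\mathrm E[\chi\mid t,y]|\le2^{-bC'\Delta}.$$

Let $\mathrm E_a$ denote expectation in the problem with secret $a$. Let $\mathrm E_0$ refer to the problem with the same law of $(t,y)$ and an independent uniform $u$. Regard a query $\phi$ as a function of $(au,t,y)$, with Fourier coefficients $\hat\phi_{t,y}$ in its first argument. Then
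$$\mathrm E_a\phi-\mathrm E_0\phi=\mathrm E_{t,y}\sum_{\chi\ne1}\hat\phi_{t,y}(\chi)\,\mathrm E[\chi\mid t,y]\,\chi(a).$$
By Jensen's inequality and Parseval's identity, the mean square of this difference over uniform $a$ is at most $4^{-bC'\Delta}\le m^{-3C-1}$. So its absolute value exceeds $m^{-C}$ with probability at most $m^{-C-1}$.

Fix the algorithm's randomness and answer each query by $\mathrm E_0\phi$. Count the error of its output as one more query. With probability at least $1-2/m$ over $a$, all these answers are valid. Under $\mathrm E_0$ the label is independent of $v$ given $t$, and for $0<|t|<1$ each label has probability at least $\frac14$. Every classifier therefore has error at least $1/(4R)$ there. In the true problem the output has error at least
$$\frac1{4R}-m^{-C}\ge\frac1{8R}.$$
By (14), this is at least $2^L/24=e^{\Omega(\sqrt{\log m})}$ times $\mathrm{err}(w^*)+1/m$. Averaging over the algorithm's randomness gives a single $a$ as required. ∎

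**Remark 7.** Let $v$ be uniform on the coordinate vectors, as in Remark 2 of [Mah11]. The problem then consists of $m$ separate thresholds, and the packing bound of [KMT93] shows that error $\epsilon$ needs $\Omega(m\log(1/\epsilon))$ labels even without noise. For constant $\kappa$ and $\delta$, Theorem 1 is thus optimal in labels up to $m^{o(1)}$ and an iterated logarithm.

The obstacle in Theorem 2 is computational, since minimizing the empirical error on polynomially many examples attains error $\nu+1/m$. We have proved it for statistical query algorithms only, and Theorem 1 is stated for samples. The constant in front of $\sqrt{\log m}$ remains undetermined.
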